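# Reliability of Infinite Constellations in Fast Fading Channels at Low Density: The Odlyzko and Martinet Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error exponent of infinite constellations over the real fast fading channel with channel state information (CSI) at the receiver. The fading density is assumed to behave like $ch^{\alpha-1}$ near zero, with $\alpha>1$. We show that, as the normalized log density tends to $-\infty$, the optimal exponent obeys an explicit formula with one unknown, which lies asymptotically between $60.8$ and $1058.6$. These numbers are Odlyzko's lower bound on the root discriminant of totally real number fields and the root discriminant of Martinet's class field tower. The converse assumes no lattice or algebraic structure. It is strictly stronger than any converse obtained by conditioning on the fading, so CSI at the transmitter strictly improves the exponent at low density. For Rayleigh fading, the limiting gap to the sphere packing bound is between 2.81 and 9.02 dB. The proof rests on a general fact: averaged over the scale of the code with a power weight of exponent $\alpha>1$ per dimension, the union bound is tight up to a factor that depends only on $\alpha$.

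## I. Introduction

In a fast fading channel every transmitted symbol is multiplied by an independent random gain, known here to the receiver, before Gaussian noise is added. Codes for this channel are often cut out of an infinite constellation (IC). Following Poltyrev [2], one can study the IC itself, with its normalized log density (NLD) $\delta$ in the role of the rate.

Vituri and Feder [1] found the capacity and the dispersion of this model, extending the AWGN analysis of [3]. Their converse is a sphere packing bound, which also serves as a benchmark for rotated lattices [5]. At a fixed error probability, random constellations attain it up to $O(\ln(n)/n)$.

Constellations for fading channels are usually designed for the opposite regime, where the density is low relative to the noise and errors are caused by deep fades. The leading designs there come from number fields [6], and Luzzi and Vehkalahti [7] showed that class field towers operate within a constant gap of capacity. This leaves two questions. How far is the sphere packing bound from the truth in this regime? And is the loss caused by the discriminant a defect of algebraic constructions, or does every constellation pay it?

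In this paper we show that every constellation pays it. Suppose that the fading density is asymptotic to $ch^{\alpha-1}$ near zero, with $\alpha>1$. Write the reliability function as

$$
E(\delta)=\alpha|\delta|-\ln\left(ec\,\sigma^\alpha|\delta|\right)-\ln\left(8^{\alpha/2}\,\Gamma(\alpha/2)\right)-\frac{\alpha-1}{2}\ln D(\delta). \tag{1}
$$

We prove that, as $\delta\to-\infty$,

$$
D_0-o(1)\le D(\delta)\le D_1+o(1),\qquad D_0\triangleq4\pi e^{1+\gamma_E}\approx60.84,\quad D_1\triangleq4\sqrt{70035}\approx1058.57,
$$

where $\gamma_E$ is Euler's constant. The number $D_0$ is Odlyzko's unconditional asymptotic lower bound on the root discriminant of totally real fields [13]. The number $D_1$ is the root discriminant of Martinet's tower [14]. We do not determine $D(\delta)$ within this interval.

The converse part has two ingredients. The first shows that the scale averaged union bound is tight for every finite code, with a constant independent of the dimension. Earlier results on the tightness of the union bound [8] are at the exponential scale and need conditions on the rate or the distance distribution.

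The second is a linear programming bound of the Cohn–Elkies and Cohn–Kumar type [9], [10], built from faded Gaussians. Its Mellin multiplier, with a negative part and a distant positive shell, is adapted from OpenAI's determination of the exponential rate of the Cohn–Elkies bound [11]. Bounding discriminants through a functional equation and positivity alone goes back to Zimmert [12]. Our additions are the average over fading realizations and its localization to a range that does not grow with $n$.

In the direct part we average over ideal lattices by Hecke's unfolding, and apply the generalized Brauer–Siegel theorem [15]. Zeta functions were linked to union bounds for fading channels in [16].

Section II gives the definitions. Section III collects the bounds with which we compare. Section IV states and proves the main result, and Section V summarizes. The lemmas are proved in the appendices.

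## II. Basic Definitions

### A. Notation

Vectors are in bold face, $\mathbf 1$ is the all-ones vector, and $V_n$ is the volume of the unit ball. We put $\Gamma_{\mathbb R}(s)=\pi^{-s/2}\Gamma(s/2)$. For $\mathbf y\in\mathbb R^n$ let

$$
e^{\mathbf y}=\mathrm{diag}(e^{y_1},\dots,e^{y_n}),\qquad t(\mathbf y)=\sum_iy_i,\qquad g_{\mathbf y}(\mathbf x)=e^{-\pi\|e^{\mathbf y}\mathbf x\|^2}.
$$

With the Fourier kernel $e^{-2\pi i\mathbf x\cdot\mathbf x'}$ we have $\hat g_{\mathbf y}=e^{-t(\mathbf y)}g_{-\mathbf y}$. A *Gaussian mixture* is an integral of the $g_{\mathbf y}$ against a finite signed measure of compact support.

We often write $\mathbf y=\mathbf u+\tau\mathbf 1$ with $t(\mathbf u)=0$. Then $d\mathbf y=n\,d\tau\,d\mathbf u$, where $d\mathbf u=du_1\cdots du_{n-1}$. The simplex

$$
\Sigma(\ell)=\{\mathbf u:\ t(\mathbf u)=0,\ u_i\le\ell\text{ for all }i\}
$$

has measure $|\Sigma(\ell)|=n^n\ell^{n-1}/n!$.

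For $q,d>0$, the formula for the Gaussian moments gives

$$
\int_{\mathbb R}e^{q\tau}Q\!\left(\frac{e^\tau d}2\right)d\tau=\beta_q\int_{\mathbb R}e^{q\tau}e^{-\pi e^{2\tau}d^2}d\tau=\frac{\beta_q\Gamma_{\mathbb R}(q)}{2d^{\,q}},\qquad
\beta_q=\frac{(8\pi)^{q/2}\,\Gamma(\frac{q+1}2)}{q\sqrt\pi\,\Gamma(\frac q2)}. \tag{2}
$$

Here $Q$ is the standard Gaussian tail. Note that $\beta_q=(8\pi)^{q/2}\,\Theta(q^{-1/2})$ for large $q$.

### B. Channel Model

The channel is

$$
\mathbf y_{\rm out}=\mathbf H\mathbf x+\mathbf z,\qquad \mathbf H=\mathrm{diag}(H_1,\dots,H_n),\qquad\mathbf z\sim N(0,\sigma^2I_n).
$$

The $H_i>0$ are i.i.d. with density $f_H$ and $\mathbb E\{H^2\}=1$. They are independent of the input and the noise, and are known to the receiver only.

**Definition 1** (Regular fading distribution). The fading is *regular with exponent $\alpha$* if $f_H(h)/h^{\alpha-1}\to c\in(0,\infty)$ as $h\to0$.

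Nakagami-$m$ fading has $\alpha=2m$, and Rayleigh fading has $\alpha=2$.

### C. Infinite Constellations

An IC is a countable set $S\subset\mathbb R^n$. Let $\mathrm{Cb}(a)$ be the centered cube of side $a$. The density of $S$ is $\gamma=\limsup_{a\to\infty}|S\cap\mathrm{Cb}(a)|/a^n$, and its NLD is $\delta=\frac1n\ln\gamma$. As in [1], the average error probability is

$$
P_e(S)=\mathbb E\Big\{\limsup_{a\to\infty}\frac1{|S\cap\mathrm{Cb}(a)|}\sum_{\mathbf s\in S\cap\mathrm{Cb}(a)}P_e(\mathbf s|\mathbf H)\Big\},
$$

where $P_e(\mathbf s|\mathbf H)$ refers to maximum likelihood (ML) decoding.

**Definition 2** (Reliability function). Let $P_e^*(n,\delta)$ be the infimum of $P_e(S)$ over the $n$-dimensional ICs with NLD $\delta$. Then

$$
E(\delta)=\limsup_{n\to\infty}-\tfrac1n\ln P_e^*(n,\delta).
$$

We write $E_T(\delta)$ for the same quantity when the transmitter knows $\mathbf H$ and may choose a different IC of NLD $\delta$ for each $\mathbf H$.

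For a finite set or a lattice $C$, we write $P_G(C)$ for its average ML error probability over the AWGN channel with unit noise variance.

## III. Relation to the Known Bounds

Several exponents below have the form

$$
\sup_{\rho<\alpha}\left[-\rho(\delta+\ln\sigma)-\ln\mathbb E\{H^{-\rho}\}-\ln A(\rho)\right], \tag{3}
$$

where $A$ is positive and continuous, and the range of $\rho$ starts at $0$ or at $1$. For regular fading, $(\alpha-\rho)\,\mathbb E\{H^{-\rho}\}\to c$ as $\rho\uparrow\alpha$. Hence, as $\delta\to-\infty$, the best choice is $\alpha-\rho\sim1/|\delta|$, and (3) equals

$$
L(\delta)-\ln A(\alpha)+o(1),\qquad L(\delta)\triangleq\alpha|\delta|-\ln\left(ec\,\sigma^\alpha|\delta|\right). \tag{4}
$$

Two constants $A>A'$ thus correspond to a gap of $\frac1\alpha\ln(A/A')$ nats in NLD, or $\frac{20}\alpha\log_{10}(A/A')$ dB in noise variance.

The sphere packing bound of [1] is $P_e\ge\Pr\{\gamma V_n\|\mathbf z\|^n\ge\det\mathbf H\}$. By the Gärtner–Ellis theorem, its exponent $E_{sp}$ is (3) over $\rho\ge0$, with

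$$
A_{sp}(\rho)=(2\pi)^{\rho/2}(1+\rho)^{(1+\rho)/2}.
$$

Random coding gives the same expression over $0\le\rho\le1$ (see [17] and [4, App. I]). The case of interest is therefore $\alpha>1$.

Gallager's expurgated exponent [17] with a uniform input is

$$
E_{ex}(\delta)=\sup_{1\le\rho<\alpha}\Big[-\rho\delta-\rho\ln\int_{\mathbb R}\big(\mathbb E\,e^{-H^2x^2/8\sigma^2}\big)^{1/\rho}dx\Big]=\alpha|\delta|-\alpha\ln|\delta|+O(1). \tag{5}
$$

The last step holds because the expectation is of order $(1+|x|)^{-\alpha}$, so the integral is of order $1/(\alpha-\rho)$.

The ring of integers of a totally real field of root discriminant $D$, scaled to density $\gamma$, has squared received minimum distance at least $n(\det\mathbf H/\gamma)^{2/n}/D$. This is the argument of [7]. It achieves the sphere packing exponent with a shift of $\frac12\ln\frac{2D}{\pi e}$ in NLD, and so determines $E(\delta)$ up to a bounded term.

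Finally, $E_T$ is at least (3) over $\rho>1$, with

$$
A_T(\rho)=(8\pi\rho)^{\rho/2}. \tag{6}
$$

This is Poltyrev's expurgated bound combined with channel inversion, and we verify it in Section IV-D. A converse that fixes $\mathbf H$ and applies an AWGN bound to the received density is also valid for $E_T$. Such a converse can therefore never give a constant larger than $A_T(\alpha)$, even if the AWGN reliability function is known exactly.

For Rayleigh fading the limiting gaps to the sphere packing bound are as follows.

| Bound | Type | Gap (dB) |
|---|---|---|
| Sphere packing [1] | converse | 0 |
| Any AWGN converse, conditioned on $\mathbf H$ | converse | at most 1.88 |
| **Theorem 1** | **converse** | **2.81** |
| **Theorem 1** | **achievable** | **9.02** |
| Minimum distance argument of [7], with $D=D_1$ | achievable | 23.9 |
| Expurgated random coding | achievable | unbounded |

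## IV. Main Result

Define

$$
A(\rho,D)\triangleq8^{\rho/2}\,\Gamma(\rho/2)\,D^{(\rho-1)/2},
$$

so that (1) reads $E(\delta)=L(\delta)-\ln A(\alpha,D(\delta))$.

**Theorem 1.** *For every regular fading distribution with exponent $\alpha>1$,*

$$
D_0\le\liminf_{\delta\to-\infty}D(\delta)\le\limsup_{\delta\to-\infty}D(\delta)\le D_1 .
$$

*The converse is uniform in the dimension. For every $\xi>0$ there are $n_0$ and $\delta_0<0$, depending on $\xi$ and the channel, such that every IC of dimension $n\ge n_0$ and NLD $\delta\le\delta_0$ satisfies*

$$
P_e(S)\ge\frac1{|\delta|}\exp\left(-n\left[L(\delta)-\ln A(\alpha,D_0)+\xi\right]\right). \tag{7}
$$

**Corollary 1.** *Under the same assumption, as $\delta\to-\infty$, both $E_{sp}-E$ and $E_T-E$ stay above a positive constant, and*

$$
E(\delta)-E_{ex}(\delta)=(\alpha-1)\ln|\delta|+O(1).
$$

*Proof.* The last claim follows from (5). For the others it suffices to show that $A_{sp}(\alpha)<A_T(\alpha)<A(\alpha,D_0)$.

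The function $\ln(A_T/A_{sp})$ vanishes at $\alpha=1$ and has derivative $\frac12\ln\frac{4\alpha}{1+\alpha}>0$. Next let

$$
\chi(\alpha)=\ln\frac{A(\alpha,D_0)}{A_T(\alpha)}=\ln\Gamma(\alpha/2)+\frac{\alpha-1}2\ln D_0-\frac\alpha2\ln(\pi\alpha).
$$

With $\psi=\Gamma'/\Gamma$ and $\psi(1/2)=-\gamma_E-\ln4$, we get $\chi(1)=\chi'(1)=0$. Also $\chi''(\alpha)=\frac14\psi'(\alpha/2)-\frac1{2\alpha}>0$, since $\psi'(x)>1/x$. ∎

Since $\chi'(1)=0$, Odlyzko's constant is exactly the smallest one for which this comparison works for all $\alpha>1$.

In the proofs we take $\sigma=1$. The general case follows by replacing $\delta$ with $\delta+\ln\sigma$.

### A. Tightness of the Union Bound

For a finite nonempty set $C\subset\mathbb R^n$, define the scale averaged error probability and union bound by

$$
I(C)=\int_{\mathbb R}e^{\alpha n\tau}P_G(e^\tau C)\,d\tau,\qquad
U(C)=\int_{\mathbb R}\frac{e^{\alpha n\tau}}{|C|}\sum_{\mathbf x\ne\mathbf x'}Q\!\left(\frac{e^\tau\|\mathbf x-\mathbf x'\|}2\right)d\tau .
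$$

Sums over $\mathbf x\ne\mathbf x'$ run over ordered pairs of points of $C$.

**Theorem 2.** *For every $\alpha>1$ there is $c_\alpha>0$ such that, for every $n$ and every finite nonempty $C\subset\mathbb R^n$,*

$$
c_\alpha U(C)\le I(C)\le U(C).
$$

The union bound is loose only where many codewords lie close to the same output. We will charge these outputs to a smaller scale, where they carry more weight. The tool is an averaging step in the spirit of Blichfeldt and Elias.

**Lemma 1** (Ball averaging). *Let $\alpha>1$. For every $n$ there are $\kappa\in(0,1)$, a probability measure $\omega$ on $\mathbb R^n$, and a number $\lambda$ bounded in terms of $\alpha$ alone, such that*

$$
\omega(\mathrm{Ball}(\mathbf x,\kappa))\ge1/\lambda\ \text{ for all }\|\mathbf x\|\le1,\qquad\lambda^2\kappa^{(1+\alpha)n}\le1/8 .
$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 2.* The upper bound is the union bound. For the lower bound, let $N_r(\mathbf y)$ be the number of codewords within distance $r$ of $\mathbf y$, and put

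$$
F_1(r)=\int(N_r-1)_+\,d\mathbf y,\qquad F_2(r)=\int N_r(N_r-1)\,d\mathbf y,\qquad J_j=\int_0^\infty\frac{F_j(r)}{r^{(1+\alpha)n}}\frac{dr}r .
$$

Both $J_j$ are finite, because $F_j$ vanishes near $0$ and is $O(r^n)$.

Write the Gaussian density as $\varphi(\mathbf y)=\int1_{\{\|\mathbf y\|\le r\}}\,dm(r)$, with $m$ a positive measure. Then

$$
|C|\,P_G(C)=\int\Big(\sum_{\mathbf x}\varphi(\mathbf y-\mathbf x)-\max_{\mathbf x}\varphi(\mathbf y-\mathbf x)\Big)d\mathbf y=\int F_1\,dm .
$$

Applying this identity to each two-point subset gives $\sum_{\mathbf x\ne\mathbf x'}Q(\|\mathbf x-\mathbf x'\|/2)=\frac12\int F_2\,dm$. Scaling $C$ by $e^\tau$ turns $F_j(r)$ into $e^{n\tau}F_j(e^{-\tau}r)$. Hence, with $m_0=\int r^{(1+\alpha)n}dm(r)$,

$$
|C|\,I(C)=m_0J_1,\qquad|C|\,U(C)=\tfrac12m_0J_2 . \tag{8}
$$

Let $\omega_r$ be the measure of Lemma 1 dilated by $r$. Summing the inequality of the lemma over the codewords gives

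$$
N_r\le\lambda\,N_{\kappa r}*\omega_r\le\lambda+\lambda\,(N_{\kappa r}-1)_+*\omega_r .
$$

Convolution with a probability measure does not increase the $L^2$ norm. Therefore

$$
\int(N_r-\lambda)_+^2\le\lambda^2\int(N_{\kappa r}-1)_+^2\le\lambda^2F_2(\kappa r).
$$

For every integer $N\ge0$ we have $N(N-1)\le2\lambda(N-1)_++4(N-\lambda)_+^2$, as is seen by separating the cases $N\le2\lambda$ and $N>2\lambda$. It follows that

$$
F_2(r)\le2\lambda F_1(r)+4\lambda^2F_2(\kappa r).
$$

Integration gives $J_2\le2\lambda J_1+4\lambda^2\kappa^{(1+\alpha)n}J_2\le2\lambda J_1+\frac12J_2$. Thus $J_2\le4\lambda J_1$, and (8) gives $U(C)\le2\lambda I(C)$. ∎

### B. The Linear Programming Bound

We now bound from below the union bound averaged over the fading matrices of determinant one. Put

$$
G\triangleq\Gamma_{\mathbb R}(\alpha)D_0^{(\alpha-1)/2},\qquad\text{so that}\qquad(8\pi)^{\alpha/2}G=A(\alpha,D_0).
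$$

**Lemma 2** (Test function). *Let $\alpha>1$ and $\xi>0$. There are $B>0$ and a bounded probability density $p$ on $[-B,B]$, both independent of $n$, with the following property. For all large $n$ there is a Gaussian mixture $F$ on $\mathbb R^n$ with*

$$
\hat F\ge0,\qquad F(\mathbf 0)\le e^{\xi n},\qquad\hat F(\mathbf 0)\ge e^{-\xi n},
$$

$$
F(\mathbf x)\le e^{\xi n}G^{-n}\int e^{\alpha t(\mathbf y)}\prod_ip(y_i)\;g_{\mathbf y}(\mathbf x)\,d\mathbf y\quad\text{for all }\mathbf x. \tag{9}
$$

*Proof.* See Appendix B. ∎

**Theorem 3.** *Let $\alpha>1$ and $\xi>0$. There are $B$ and $n_0$ such that the following holds for all $n\ge n_0$ and $\ell>2B$. If $C_k\subset\mathrm{Cb}(a_k)$ are finite sets with $a_k\to\infty$ and $|C_k|/a_k^n\to\gamma\in(0,\infty)$, then for all large $k$,*

$$
\int_{\Sigma(\ell)}U(e^{\mathbf u}C_k)\,d\mathbf u\ge e^{-\xi n}A(\alpha,D_0)^n\,\gamma^\alpha\,|\Sigma(\ell-2B)| .
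$$

*Proof.* Apply Lemma 2 with $\xi'=\xi/(2+3\alpha)$. Put $\Sigma'=\Sigma(\ell-2B)$, define $\tau_0$ by $e^{n\tau_0}=\gamma e^{-3\xi'n}$, and let

$$
\bar F(\mathbf x)=\int_{\Sigma'}F(e^{\tau_0}e^{\mathbf u}\mathbf x)\,d\mathbf u .
$$

This is a Gaussian mixture with a nonnegative Fourier transform, and it does not depend on $k$. Write $C=C_k$ and $a'=a_k+\sqrt{a_k}$. Poisson summation, keeping only the zero frequency, gives

$$
\sum_{\mathbf x,\mathbf x'\in C}\ \sum_{\mathbf j\in\mathbb Z^n}\bar F(\mathbf x-\mathbf x'+a'\mathbf j)\ge\frac{|C|^2}{a'^{\,n}}\int\bar F .
$$

For $\mathbf j\ne\mathbf 0$ the argument has norm at least $\sqrt{a_k}\,\|\mathbf j\|_\infty$. By Gaussian decay, the total of these terms tends to zero with $k$. Hence

$$
\liminf_k\frac1{|C|}\sum_{\mathbf x\ne\mathbf x'}\bar F(\mathbf x-\mathbf x')\ge|\Sigma'|\left(\gamma e^{-n\tau_0}\hat F(\mathbf 0)-F(\mathbf 0)\right)\ge|\Sigma'|\left(e^{2\xi'n}-e^{\xi'n}\right), \tag{10}
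$$

which exceeds $|\Sigma'|$ for large $n$.

On the other hand, (9) and a shift of $\mathbf y$ give

$$
\bar F(\mathbf x)\le e^{\xi'n}G^{-n}e^{-\alpha n\tau_0}\int e^{\alpha t(\mathbf y)}\Big[\int_{\Sigma'}\prod_ip(y_i-u_i-\tau_0)\,d\mathbf u\Big]g_{\mathbf y}(\mathbf x)\,d\mathbf y .
$$

The bracket is at most $\|p\|_\infty$, and it vanishes unless $\mathbf y\in\Sigma(\ell)+\mathbb R\mathbf 1$. By (2),

$$
\frac1{|C|}\sum_{\mathbf x\ne\mathbf x'}\bar F(\mathbf x-\mathbf x')\le e^{(1+3\alpha)\xi'n}\,\frac{n\|p\|_\infty}{\beta_{\alpha n}G^n\gamma^\alpha}\int_{\Sigma(\ell)}U(e^{\mathbf u}C)\,d\mathbf u .
$$

Since $\beta_{\alpha n}G^n=A(\alpha,D_0)^n\,\Theta(n^{-1/2})$, comparison with (10) proves the theorem. ∎

### C. Proof of Converse Part

We prove (7), which implies $\liminf D(\delta)\ge D_0$. Put $r=|\delta|$ and $A=A(\alpha,D_0)$. Choose $h_0\le1$ such that $f_H(h)\ge ce^{-\xi}h^{\alpha-1}$ on $(0,h_0]$. The constants $c_1,c_2$ below do not depend on $n$, $\delta$ or $S$.

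Let $P$ be any number with

$$
P_e(S)<P\le\left(ecA\,re^{-\alpha r}\right)^n . \tag{11}
$$

If there is none, (7) already holds.

*Finite subsets.* Choose $a_k\to\infty$ along which the density of $S$ is attained. By the reverse Fatou lemma, the average of $\mathbb E\{P_e(\mathbf s|\mathbf H)\}$ over $S\cap\mathrm{Cb}(a_k)$ is below $P$ for large $k$. Let $C=C_k$ be the better half of these points. Then $|C_k|/a_k^n\to\gamma/2$. Deleting codewords only enlarges the remaining decision regions, so every codeword of $C$ has error probability at most $2P$ over the fading channel.

*Separation.* Let $\mathbf x$ be the difference of two distinct points of $C$, and put $\bar x_i=\max(1,|x_i|)$. If $H_i\le h_0/\bar x_i$ for all $i$, then $\|\mathbf H\mathbf x\|\le\sqrt n$. Therefore

$$
2P\ge Q(\sqrt n/2)\prod_i\frac{ce^{-\xi}h_0^\alpha}{\alpha\,\bar x_i^{\,\alpha}} .
$$

Together with (11), this gives $\prod_i\bar x_i\ge(c_1e^r/r)^n$ for $r\ge1$.

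Set $\tau_1=-r+2\ln r$ and $\ell=\ln h_0-\tau_1$, so that $\ell/r\to1$ as $r\to\infty$. For $\mathbf u\in\Sigma(\ell)$ and $\tau\le\tau_1$, all diagonal entries of $e^\tau e^{\mathbf u}$ are at most $h_0$. By the inequality of arithmetic and geometric means, for large $r$,

$$
\|e^{\tau_1}e^{\mathbf u}\mathbf x\|^2\ge\sum_ie^{2\tau_1+2u_i}\bar x_i^2-n\ge n(c_1^2r^2-1)\ge nc_1^2r^2/4 .
$$

An error requires $\|\mathbf z\|$ to be at least half the minimum distance. We apply Markov's inequality with $\mathbb E\|\mathbf z\|^q\le(n+q)^{q/2}$ and $q=4\alpha n$. This gives $P_G(e^\tau e^{\mathbf u}C)\le(c_2e^{\tau_1-\tau}/r)^{4\alpha n}$, and hence

$$
\int_{\tau_1}^\infty e^{\alpha n\tau}P_G(e^\tau e^{\mathbf u}C)\,d\tau\le\gamma^\alpha\left(c_2^2/r\right)^{2\alpha n}\qquad(\mathbf u\in\Sigma(\ell)). \tag{12}
$$

*Averaging over the fading.* On the set where all $H_i\le h_0$, the vector $\mathbf y=(\ln H_i)_i$ has density at least $(ce^{-\xi})^ne^{\alpha t(\mathbf y)}$. Using (12) and Theorem 2,

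$$
\begin{aligned}
2P&\ge(ce^{-\xi})^n\,n\int_{\Sigma(\ell)}\int_{-\infty}^{\tau_1}e^{\alpha n\tau}P_G(e^\tau e^{\mathbf u}C)\,d\tau\,d\mathbf u\\
&\ge(ce^{-\xi})^n\,n\Big[c_\alpha\int_{\Sigma(\ell)}U(e^{\mathbf u}C)\,d\mathbf u-|\Sigma(\ell)|\,\gamma^\alpha\left(c_2^2/r\right)^{2\alpha n}\Big].
\end{aligned}
$$

By Theorem 3, the first term in the bracket is at least $c_\alpha2^{-\alpha}e^{-\xi n}A^n\gamma^\alpha|\Sigma(\ell-2B)|$ for large $k$. Once $r$ exceeds a threshold independent of $n$, we have $|\Sigma(\ell)|\le2^n|\Sigma(\ell-2B)|$, and the second term is at most half of this lower bound.

By Stirling's formula, $|\Sigma(\ell-2B)|\ge r^{-1}(er)^ne^{-\xi n}$ for large $n$ and $r$. We conclude that

$$
P\ge r^{-1}e^{-4\xi n}\left(ecA\,re^{-\alpha r}\right)^n .
$$

Letting $P$ decrease to $P_e(S)$ gives (7) with $4\xi$ in place of $\xi$. ∎

### D. Proof of Direct Part

We prove a bound that holds at every NLD and for every fading law with the required moment.

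**Theorem 4.** *If $\rho>1$ and $\mathbb E\{H^{-\rho}\}<\infty$, then for every $\delta$,*

$$
E(\delta)\ge-\rho(\delta+\ln\sigma)-\ln\mathbb E\{H^{-\rho}\}-\ln A(\rho,D_1).
$$

By (4), Theorem 4 implies $\limsup D(\delta)\le D_1$, which completes the proof of Theorem 1. We use two results from number theory.

1. Martinet [14] showed that $\mathbb Q(\sqrt2,\sqrt{70035})$ has an infinite totally real 2-class field tower. Its layers $K$ are normal over $\mathbb Q$. A layer of degree $n$ has discriminant $d_K=D_1^n$.
2. Let $\varkappa_K$ be the residue of $\zeta_K$ at $1$, and let $N_q(K)$ be the number of prime ideals of norm $q$. In an infinite tower of normal fields with bounded root discriminant, the limits $\phi_q=\lim N_q(K)/\ln\sqrt{|d_K|}$ exist, and
$$
\frac{\ln\varkappa_K}{\ln\sqrt{|d_K|}}\to\sum_q\phi_q\ln\frac1{1-q^{-1}} .
$$
This is the unconditional generalized Brauer–Siegel theorem [15, Theorem F and Corollary F].

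Since $N_q(K)\le n$, dominated convergence gives $\ln\zeta_K(\rho)/\ln\sqrt{d_K}\to\sum_q\phi_q\ln\frac1{1-q^{-\rho}}$. Hence, along Martinet's tower,

$$
\zeta_K(\rho)/\varkappa_K\le e^{o(n)}. \tag{13}
$$

*Proof of Theorem 4.* If $\Psi\ge0$ is nonincreasing, then $\Psi(\tau)\le\rho n\,e^{-\rho n\tau}\int e^{\rho n\tau'}\Psi(\tau')\,d\tau'$. Therefore

$$
\mathbb E\left\{\Psi\!\left(\tfrac1n\ln\det\mathbf H-\delta\right)\right\}\le\rho n\left(e^{\rho\delta}\,\mathbb E\{H^{-\rho}\}\right)^n\int e^{\rho n\tau}\Psi(\tau)\,d\tau . \tag{14}
$$

Let $K$ be a layer of degree $n$, with class number $h_K$ and regulator $R_K$. Choose an ideal $\mathfrak a$ from a uniformly random ideal class. Let $\Lambda$ be its image under the $n$ real embeddings, scaled to covolume one.

The logarithms of the units form a lattice of covolume $R_K$ in the hyperplane $t(\mathbf u)=0$. Translating $\mathbf u$ by a vector of this lattice changes $e^{\mathbf u}\Lambda$ only by signs of coordinates. Choose $\mathbf u$ uniformly modulo this lattice, and let $S=e^{-\delta}e^{\mathbf u}\Lambda$. This IC has NLD $\delta$.

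Let $\Psi(\tau)$ be the ensemble average of $P_G(e^\tau e^{\mathbf u}\Lambda)$. It is nonincreasing. The determinant-one part of $\mathbf H$ only translates $\mathbf u$, so the ensemble average of $P_e(S)$ is the left side of (14).

The nonzero elements of $\mathfrak a$, modulo a free complement of $\{\pm1\}$ in the unit group, map two-to-one onto the integral ideals $\mathfrak b$ of the inverse class. The corresponding vectors of $\Lambda$ satisfy $\prod_i|x_i|=N(\mathfrak b)/\sqrt{d_K}$. Moreover,

$$
\int_{\mathbb R^n}e^{\rho t(\mathbf y)}g_{\mathbf y}(\mathbf x)\,d\mathbf y=\left(\Gamma_{\mathbb R}(\rho)/2\right)^n\prod_i|x_i|^{-\rho}.
$$

Apply the union bound and (2), and unfold the sum over the units into an integral over the whole hyperplane. This gives

$$
\int e^{\rho n\tau}\Psi(\tau)\,d\tau\le\frac{\beta_{\rho n}}n\left(\frac{\Gamma_{\mathbb R}(\rho)}2\right)^n\frac{2\,d_K^{\rho/2}\zeta_K(\rho)}{h_KR_K}
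=\frac{\beta_{\rho n}}n\,\Gamma_{\mathbb R}(\rho)^n\,d_K^{(\rho-1)/2}\,\frac{\zeta_K(\rho)}{\varkappa_K},
$$

where we used the class number formula $\varkappa_K=2^{n-1}h_KR_K/\sqrt{d_K}$. By (13), the right side is at most $A(\rho,D_1)^ne^{o(n)}$. Some lattice in the ensemble is at least as good as the average in (14). ∎

It remains to verify (6). Choose $r_1$ with $V_nr_1^n\,\rho/(\rho-1)=1/2$. The function $\min(1,(r_1/\|\mathbf x\|)^{\rho n})$ then has integral $1/2$. By Siegel's mean value theorem [18], its sum over the nonzero vectors of some lattice $\Lambda$ of covolume one is below $1$. Hence $\sum_{\mathbf x\ne\mathbf 0}\|\mathbf x\|^{-\rho n}<r_1^{-\rho n}$.

A transmitter that knows $\mathbf H$ can use $e^{-\delta}(\det\mathbf H)^{1/n}\mathbf H^{-1}\Lambda$, which has NLD $\delta$. Its error probability is the left side of (14) with $\Psi(\tau)=P_G(e^\tau\Lambda)$. By (2) and $r_1^2\sim n/(2\pi e)$, the integral in (14) is at most $(8\pi\rho)^{\rho n/2}e^{o(n)}$. This proves (6).

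## V. Summary

For real fast fading with exponent $\alpha>1$, we located the low density reliability function between two instances of one formula, with Odlyzko's constant on one side and Martinet's on the other. In this regime the sphere packing exponent is not attainable, the expurgated exponent falls short by an unbounded amount, and CSI at the transmitter strictly helps.

Whether $D(\delta)$ converges, and whether its limit depends on $\alpha$, remain open. Totally real towers with root discriminant below $858$ are known [19]. We used Martinet's tower because its normality allows [15] to be applied as stated. The complex and MIMO models were not treated.

## Appendix A: Proof of the Ball Averaging Lemma

Let $\theta=(\alpha-1)/8$, let $T$ be a large constant, and put $\kappa=e^{-T/n}$. Let $\omega$ be the law of $\mathbf w\sim N(0,\,2(1+\theta)Tn^{-2}I_n)$, and let $\mathbf v$ be uniform on $\mathrm{Ball}(\mathbf 0,\kappa)$, independent of $\mathbf w$. Then $\|\mathbf v\|=e^{-(T+X)/n}$, where $X$ is a standard exponential variable. Expanding $\|\mathbf v+\mathbf w\|^2$ shows that, as $n\to\infty$,

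$$
n\ln\|\mathbf v+\mathbf w\|\ \longrightarrow\ \theta T-X+\sqrt{2(1+\theta)T}\,Z
$$

in distribution, where $Z$ is an independent standard normal variable.

Fix $T$ so large that this limit lies in $(0,2\theta T)$ with probability above $1/2$, and that $4e^{-(\alpha-1)T/2}\le1/8$. For $n\ge n_1(\alpha)$, the shell $1\le\|\mathbf x\|\le e^{2\theta T/n}$ contains $\mathbf v+\mathbf w$ with probability at least $1/2$. Its volume is at most $V_ne^{2\theta T}$.

The density of $\mathbf v+\mathbf w$ at $\mathbf x$ is $\omega(\mathrm{Ball}(\mathbf x,\kappa))/(V_n\kappa^n)$. It is radial and log-concave, hence nonincreasing in $\|\mathbf x\|$. On the unit ball it is therefore at least $1/(2V_ne^{2\theta T})$. So we may take $\lambda=2e^{(1+2\theta)T}$, and then $\lambda^2\kappa^{(1+\alpha)n}=4e^{-(\alpha-1)T/2}\le1/8$.

For $n<n_1$, take $\omega$ uniform on $\mathrm{Ball}(\mathbf 0,2)$, $\kappa^{\alpha-1}=1/32$ and $\lambda=(2/\kappa)^n$. ∎

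## Appendix B: Proof of the Test Function Lemma

Fix a small $\eta\in(0,1/8)$ with $1+4\eta<\alpha$. The parameters $a_0,b,R,B$ will be chosen in this order, and they depend only on $\eta$ and $\alpha$. We write $s=\rho+iv$. The symbol $o_\eta(1)$ denotes a quantity, independent of $n$ and $\mathbf x$, that tends to zero with $\eta$.

### A. The Multiplier

For $a>0$ define

$$
\nu(a)=\frac{e^{-(1+4\eta)a}}{a(1-e^{-2a})}\,1_{\{\eta\le a\le1/\eta\}},\qquad\Delta(v)=\int(1-\cos av)\,\nu(a)\,da .
$$

The function $\Delta(v)$ lies between two positive multiples of $\min(v^2,1)$. Put

$$
\nu_-(a)=\frac{(1-\eta)^2\nu(a)}{\cosh\left((\frac12+4\eta)a\right)},\qquad\nu_+(a)=e^{-(\frac12+3\eta)a_0}\,1_{\{a_0\le a\le a_0+1\}},
$$

$$
\mu(s)=\eta s(s-1)+\int\left[\cosh\left(a(s-\tfrac12)\right)-\cosh\tfrac a2\right](\nu_+-\nu_-)(a)\,da .
$$

The function $\mu$ is entire, $\mu(1-s)=\mu(s)$, and $\mu(0)=\mu(1)=0$. Also

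$$
\mathrm{Re}\,\mu(s)-\mu(\rho)=-\eta v^2-\int(1-\cos av)\cosh\left(a(\rho-\tfrac12)\right)(\nu_+-\nu_-)(a)\,da .
$$

Suppose that $|\rho-\frac12|=\frac12+4\eta+x$ with $x\ge0$. Then $\nu_+$ contributes at least $\frac12e^{(\eta+x)a_0}\big(1-\big|\frac{\sin(v/2)}{v/2}\big|\big)$ to the last integral, while $\nu_-$ subtracts at most $e^{x/\eta}\Delta(v)$. For $a_0\ge1/\eta$ large enough, the first quantity is at least the second for all $x$ and $v$. Hence

$$
\mathrm{Re}\,\mu(s)-\mu(\rho)\le-\eta v^2+(1-\eta)^2\Delta(v)\,1_{\{-4\eta\le\rho\le1+4\eta\}} . \tag{15}
$$

Let $\rho_1=1+2\eta$. Increase $a_0$ until $\nu_+$ contributes at most $\eta$ to $\mu'$ on $[1,\rho_1]$. By dominated convergence,

$$
\mu(\rho_1)=o_\eta(1),\qquad\mu'(\rho_1)=-\int_0^\infty\frac{e^{-a}\tanh(a/2)}{1-e^{-2a}}\,da+o_\eta(1)=-\frac12+o_\eta(1). \tag{16}
$$

The last integrand equals $e^{-a}/(1+e^{-a})^2$, which gives the value $1/2$.

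### B. The Window

For $B\ge b\ge1$ and $x\in\mathbb R$ let

$$
w(y)=\exp\left(-e^{2(y-B)}-e^{-2(y+B)}\right)1_{\{|y|\le2B\}},\qquad m_s(x)=\int e^{sy}\,w(y)\,e^{-\pi e^{2y}x^2}dy .
$$

The window $w$ is even. Define $y_x\le B$ by $e^{-2y_x}=e^{-2B}+\pi x^2$. Then

$$
w(y)\,e^{-\pi e^{2y}x^2}=\exp\left(-e^{2(y-y_x)}-e^{-2(y+B)}\right)1_{\{|y|\le2B\}} . \tag{17}
$$

Call $x$ *large* if $y_x<b-B$. Call a vector *good* if at most $\eta n$ of its coordinates are large, and *bad* otherwise. The zero vector is good.

**Lemma 3** (Window). *There is $b=b(\eta,\alpha)\ge1$ such that the following hold for all $B\ge b$.*

1. *If $x$ is not large and $-4\eta\le\rho\le1+4\eta$, then $|m_s(x)|\le m_\rho(x)\,e^{-(1-\eta)\Delta(v)}$.*
2. *If $x$ is not large and $1\le\rho\le\alpha$, then $\partial_\rho^2\ln m_\rho(x)\ge(1-\eta)(\ln\Gamma_{\mathbb R})''(\rho)$.*
3. *If $x$ is large and $\ln q$ is $\alpha$-Lipschitz, then the half-line $y\le b-B$ carries at least a fraction $1/C_0$ of $\int q(y)w(y)e^{-\pi e^{2y}x^2}dy$. Here $C_0$ depends only on $\alpha$.*

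*Proof.* See Appendix C. ∎

### C. The Function at Good Points

Define

$$
k(t)=\frac1{2\pi}\int_{\mathbb R}(1+\eta-s)\,e^{n\mu(s)+st}\,dv,\qquad f(\mathbf x)=\int k(t(\mathbf y))\prod_iw(y_i)\;g_{\mathbf y}(\mathbf x)\,d\mathbf y .
$$

The function $k$ is real. It does not depend on $\rho$, because the integrand is entire with Gaussian decay in $v$. Taking the Fourier transform of $f$ replaces $k(t)$ by $e^tk(-t)$. Using $\mu(1-s)=\mu(s)$, we get, for every real $\rho$,

$$
f(\mathbf x)=\frac1{2\pi}\int(1+\eta-s)\,Z_{\mathbf x}(s)\,dv,\qquad\hat f(\mathbf x)=\frac1{2\pi}\int(\eta+s)\,Z_{\mathbf x}(s)\,dv, \tag{18}
$$

where $Z_{\mathbf x}(s)=e^{n\mu(s)}\prod_im_s(x_i)$.

Let $\mathbf x$ be good. By (15), part 1 of Lemma 3, and the trivial bound $|m_s|\le m_\rho$,

$$
|Z_{\mathbf x}(\rho+iv)|\le Z_{\mathbf x}(\rho)\,e^{-\eta nv^2}\qquad\text{for all real }\rho,v. \tag{19}
$$

Put $\Phi_{\mathbf x}=\ln Z_{\mathbf x}$. Expanding (19) at $v=0$ gives $\Phi_{\mathbf x}''\ge2\eta n$ on the real line. So $\Phi_{\mathbf x}$ has a unique real minimizer $\rho_{\mathbf x}$. Since $|\Phi'_{\mathbf x}(0)|\le n(|\mu'(0)|+2B)$, the minimizers lie in an interval independent of $n$ and $\mathbf x$.

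Because $w$ is supported in $[-2B,2B]$, we have $\mathrm{Re}\,m_s\ge m_\rho/2$ for $|v|\le1/(2B)$. Hence the second and third derivatives of $\Phi_{\mathbf x}$ are uniformly $O(n)$ for such $v$ and for $\rho$ in that interval. For bounded $v$,

$$
\Phi_{\mathbf x}\!\left(\rho_{\mathbf x}+\frac{iv}{\sqrt n}\right)=\Phi_{\mathbf x}(\rho_{\mathbf x})-\frac{\Phi_{\mathbf x}''(\rho_{\mathbf x})}{2n}v^2+O(n^{-1/2}).
$$

Take $\rho=\rho_{\mathbf x}$ in (18) and control the tails by (19). As $n\to\infty$, uniformly over good $\mathbf x$,

$$
f(\mathbf x)=\frac{Z_{\mathbf x}(\rho_{\mathbf x})\,(1+\eta-\rho_{\mathbf x}+o(1))}{\sqrt{2\pi\Phi_{\mathbf x}''(\rho_{\mathbf x})}},\qquad
\hat f(\mathbf x)=\frac{Z_{\mathbf x}(\rho_{\mathbf x})\,(\eta+\rho_{\mathbf x}+o(1))}{\sqrt{2\pi\Phi_{\mathbf x}''(\rho_{\mathbf x})}} . \tag{20}
$$

*Values at the origin.* Let $W=\int w$. Choose $\rho_*\in(0,\eta/2]$ with $|\mu|\le\eta$ on $[-\rho_*,\rho_*]$. Since $w$ is even, $m_\rho(0)\ge W$ for all $\rho$, and $m_{\pm\rho_*}(0)/W\to\infty$ as $B\to\infty$. For large $B$ we thus have $\Phi_{\mathbf 0}(\pm\rho_*)>\Phi_{\mathbf 0}(0)$, so $|\rho_{\mathbf 0}|<\rho_*$. By (20), and by (18) and (19) at $\rho=0$, for large $n$,

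$$
\hat f(\mathbf 0)\ge e^{-2\eta n}W^n,\qquad f(\mathbf 0)\le W^n . \tag{21}
$$

*Sign of $\hat f$.* The derivative $\partial_\rho\ln m_\rho(x)$ is the mean of $y$ under the weight that defines $m_\rho(x)$. The decreasing factor $e^{-\pi e^{2y}x^2}$ can only lower this mean. Hence $\Phi'_{\mathbf x}\le\Phi'_{\mathbf 0}$, and $\rho_{\mathbf x}\ge\rho_{\mathbf 0}>-\eta/2$. By (20), $\hat f>0$ at all good points for large $n$.

*Size of $f$.* Suppose that $\mathbf x$ is good and $f(\mathbf x)>0$. By (20), $\rho_{\mathbf x}\le\rho_1$, that is, $\Phi_{\mathbf x}'(\rho_1)\ge0$. With $M(\rho)=\sum_i\ln m_\rho(x_i)$, this says that $M'(\rho_1)\ge-n\mu'(\rho_1)$. Every summand of $M$ is convex. Taylor's formula, part 2 of Lemma 3 and (16) give

$$
\begin{aligned}
\frac{M(\alpha)-M(\rho_1)}n&\ge-(\alpha-\rho_1)\mu'(\rho_1)+(1-\eta)^2\int_{\rho_1}^\alpha(\alpha-\rho)(\ln\Gamma_{\mathbb R})''(\rho)\,d\rho\\
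&=\frac{\alpha-1}2+\ln\Gamma_{\mathbb R}(\alpha)-(\alpha-1)(\ln\Gamma_{\mathbb R})'(1)+o_\eta(1)\\
&=\ln G+o_\eta(1).
\end{aligned}
$$

Here we used $\Gamma_{\mathbb R}(1)=1$ and $(\ln\Gamma_{\mathbb R})'(1)=-\frac12\ln(4\pi e^{\gamma_E})$. This is where $D_0$ arises.

By (18) and (19), $f(\mathbf x)\le Z_{\mathbf x}(\rho_1)$ for large $n$. Consequently, at every good point,

$$
f(\mathbf x)\le e^{o_\eta(1)n}\,G^{-n}\prod_im_\alpha(x_i). \tag{22}
$$

### D. The Correction at Bad Points

Taking $\rho=0$ and $\rho=\alpha$ in the definition of $k$ gives

$$
|k(t)|\le C_1^n\,q(t),\qquad q(t)=\min(1,e^{\alpha t}),
$$

where $C_1\ge1$ does not depend on $b$ or $B$. Put $G_1=\max(1,G)$ and $R=C_0(C_1G_1)^{1/\eta}$. Define

$$
w_1(y)=w(y)\left(1+R\,1_{\{|y|\ge B-b\}}\right),\qquad f_1(\mathbf x)=G_1^{-n}\int q(t(\mathbf y))\prod_iw_1(y_i)\;g_{\mathbf y}(\mathbf x)\,d\mathbf y .
$$

The integral of $w$ over $|y|\ge B-b$ is at most $2b+2$, while $W\to\infty$ with $B$. We may therefore increase $B$ so that $\int w_1\le e^\eta W$.

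Both $f_1$ and $\hat f_1$ are positive. Let $\mathbf x$ be bad. Apply part 3 of Lemma 3 to one large coordinate at a time, with the other variables fixed. In each such coordinate, replacing $w$ by $w_1$ multiplies the integral by at least $R/C_0$. There are more than $\eta n$ of them, so

$$
f_1(\mathbf x)\ge C_1^n\int q(t(\mathbf y))\prod_iw(y_i)\;g_{\mathbf y}(\mathbf x)\,d\mathbf y\ge|f(\mathbf x)| .
$$

The window $w_1$ is even, and the logarithm of $e^tq(-t)$ is also $\alpha$-Lipschitz. The same argument therefore gives $\hat f_1(\mathbf x)\ge|\hat f(\mathbf x)|$.

Now take $F=(f+f_1)/W^n$ and $p=w_1/\int w_1$. Then $\hat F\ge0$ at good and bad points alike. By (21) and $q\le1$,

$$
\hat F(\mathbf 0)\ge e^{-2\eta n},\qquad F(\mathbf 0)\le1+e^{\eta n}.
$$

Finally, use (22) at good points, $f\le f_1$ at bad points, and the bounds $q(t)\le e^{\alpha t}$ and $w\le w_1\le e^\eta Wp$. They give (9) with $3e^{o_\eta(1)n}$ in place of $e^{\xi n}$. For $\eta$ small and $n$ large this proves Lemma 2, with $2B$ in the role of $B$. ∎

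## Appendix C: Proof of the Window Lemma

*Parts 1 and 2.* Let $Y$ have density proportional to $e^{\rho y}$ times (17). Its characteristic function is $\phi(v)=m_{\rho+iv}(x)/m_\rho(x)$, and its variance is $\partial_\rho^2\ln m_\rho(x)$.

Suppose that one of the claims fails along a sequence of parameters with $b\to\infty$. Then $B\to\infty$ and $y_x+B\ge b\to\infty$. Passing to a subsequence, we may assume that $\rho\to\rho_\infty$.

First let $\rho_\infty\ne0$. Consider $Y-y_x$ if $\rho_\infty>0$, and $-B-Y$ if $\rho_\infty<0$. By (17) and dominated convergence, its density converges in $L^1((1+y^2)dy)$ to the density proportional to $\exp(|\rho_\infty|y-e^{2y})$. The limit has variance $(\ln\Gamma_{\mathbb R})''(|\rho_\infty|)$, so part 2 eventually holds.

For part 1 we have $|\rho_\infty|\le1+4\eta$. The product formula for $\Gamma$ shows that the limiting characteristic function satisfies

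$$
-\ln|\phi_\infty(v)|=-\ln\frac{\big|\Gamma\big(\frac{|\rho_\infty|+iv}2\big)\big|}{\Gamma\big(\frac{|\rho_\infty|}2\big)}=\int_0^\infty\frac{(1-\cos av)\,e^{-|\rho_\infty|a}}{a(1-e^{-2a})}\,da\ge\Delta(v).
$$

If $Y'$ is an independent copy of $Y$, then $1-|\phi(v)|^2=\mathbb E\{1-\cos v(Y-Y')\}$. The weighted convergence therefore gives, uniformly in $v$,

$$
|\phi(v)|^2\le e^{-2\Delta(v)}+o(1)\min(v^2,1).
$$

Since $\Delta(v)$ is comparable to $\min(v^2,1)$, the right side is eventually at most $e^{-2(1-\eta)\Delta(v)}$ for all $v$.

Now let $\rho_\infty=0$, which concerns part 1 only. The density of $Y$ is log-concave. By (17), its maximum $p_*$ is $O(\max(1/b,|\rho|))$, so $p_*\to0$. Integration by parts gives $|\phi(v)|\le2p_*/|v|$. For $|v|\ge\sqrt{p_*}$ this is eventually below $e^{-\sup\Delta}$.

For $0<|v|<\sqrt{p_*}$, take $N=\lceil\sqrt{p_*}/|v|\rceil$. Using $1-\cos Nx\le N^2(1-\cos x)$, we eventually have

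$$
1-|\phi(v)|^2\ge\frac{1-|\phi(Nv)|^2}{N^2}\ge\frac{v^2}{8p_*}\ge2\Delta(v).
$$

So $|\phi|\le e^{-\Delta}$ here as well. In every case we have reached a contradiction.

*Part 3.* Let $y_0=b-B$, so that $y_x<y_0$. Take $y'\in[y_0-1,y_0]$ and $u\ge0$. By (17), the integrand at $y_0+u$ is at most $\exp\left(2+\alpha(u+1)-e^{2u}\right)$ times the integrand at $y'$. Integrating over $u$ and $y'$ proves the claim with

$$
C_0=1+\int_0^\infty\exp\left(2+\alpha(u+1)-e^{2u}\right)du . \qquad ∎
$$
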